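# Optimal spectrum estimation in every unitarily invariant norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest worst-case error with which the eigenvalues of a $d$-dimensional state can be estimated from $n$ copies, using entangled measurements and succeeding with probability $0.99$. The answer holds up to universal constants for every $n$, every $d\ge2$, and every unitarily invariant norm. It is the radius, in that norm, of one explicit convex body. A single estimator is optimal for all norms at once. It uses no tomography, although we do not claim that it is computationally efficient.

This shows how far the recent improvements to the Keyl–Werner algorithm can go. For example, when $n\ge d^2$, the Keyl–Werner error in $\ell_p$ can be reduced by a factor of $\Theta(\max\{1,(\log d)/p\})$ and no more. We also determine the copy complexity of learning the $k$ largest eigenvalues to any error below a small constant.

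## 1 Introduction

The oldest method for learning the spectrum $\alpha_1\ge\dots\ge\alpha_d$ of a state $\rho$ is the Keyl–Werner algorithm [ARS88, KW01]. It performs weak Schur sampling on $\rho^{\otimes n}$, receives a Young diagram $\lambda$, and outputs $\lambda/n$. To reach error $\epsilon$ in total variation distance, it needs $\Theta(d^2/\epsilon^2)$ copies [OW15, OW16].

Pelecanos, Spilecki, Tang, and Wright [PSTW26] were the first to beat this bound. They saved almost two factors of $\log d$ at constant error, and they expected the Keyl–Werner algorithm to remain optimal in some range of accuracies. Total variation distance has since been settled. Fanizza, O'Donnell, and Wadhwa [FOW26] proved a nearly quadratic lower bound. The lower bound of Wang [Wan26] and the algorithm of Bakshi, Singh, and Tan [BST26] meet at
$$
\Theta\big(d^2\min\{(\epsilon\log d)^{-2},(\epsilon\log d)^{-4}\}\big)
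$$
copies. In this distance, then, the Keyl–Werner algorithm is suboptimal at every accuracy.

Total variation distance records only the sum of the $d$ errors. It does not say whether an improvement reaches every eigenvalue or only most of them. This matters for the Hilbert–Schmidt norm, for the operator norm, and for principal component analysis, where only the largest eigenvalues are wanted. So we ask: *in which norms can the Keyl–Werner algorithm be improved, and by how much?*

### 1.1 Spectrum estimation in every norm

A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. These are exactly the norms obtained by restricting unitarily invariant matrix norms to diagonal matrices. Let $\mathrm{Opt}_n(\|\cdot\|)$ be the infimum of the $\epsilon$ for which some algorithm, given $n$ copies of any $d$-dimensional state, achieves $\|\widehat\alpha-\alpha\|\le\epsilon$ with probability at least $0.99$. Let $\mathrm{KW}_n(\|\cdot\|)$ be the corresponding error of the Keyl–Werner algorithm.

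Throughout the paper,
$$
s=\sqrt n,\qquad D=\min\{d,s\},\qquad L=\log(2D),
$$
and $\asymp$ means equality up to universal constant factors. Define the convex body
$$
\mathcal E_{n,d}=\Big\{v\in\mathbb R^d:\ \|v\|_1\le1,\quad \sum_{i}\big(\cosh(sLv_i)-1\big)\le D\Big\}.
$$

**Theorem 1.1.** *For every $n\ge1$, every $d\ge2$, and every symmetric norm on $\mathbb R^d$,*
$$
\mathrm{Opt}_n(\|\cdot\|)\asymp\max_{v\in\mathcal E_{n,d}}\|v\|.
$$

The constants do not depend on the norm. For comparison, let $1_k$ denote the vector with $k$ ones followed by zeros.

**Proposition 1.2.** *Under the same hypotheses, $\mathrm{KW}_n(\|\cdot\|)\asymp\|1_{\lfloor D\rfloor}\|/\sqrt n$.*

The comparison is simplest when copies are plentiful.

**Corollary 1.3.** *If $d\ge2$ and $n\ge d^2$, then every symmetric norm satisfies*
$$
\mathrm{Opt}_n(\|\cdot\|)\asymp\frac1{\sqrt n}\,\Big\|\Big(\frac{\log(2d/i)}{\log(2d)}\Big)_{i=1}^d\Big\|.
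$$
*In this regime, along a sequence of norms with $d\to\infty$, the Keyl–Werner algorithm is optimal up to constants if and only if $\|1_k\|=\Omega(\|1_d\|)$ for some $k\le d^{1-\Omega(1)}$.*

Thus a typical error can be made $\log d$ times smaller than $1/\sqrt n$, but the $\sqrt d$ largest errors cannot be improved beyond a constant factor.

### 1.2 One estimator for all norms

The upper bound comes from a guarantee that mentions no norm.

**Theorem 1.4 (A bound on the whole error vector).** *There is a universal constant $C$ and an algorithm with the following guarantee. Given $n$ copies of $\rho$, with probability at least $0.99$ its output satisfies*
$$
\widehat\alpha-\alpha\in C\cdot\mathcal E_{n,r}\qquad\text{for every } r \text{ with }\operatorname{rank}(\rho)\le r\le d.
$$
*Here $\mathbb R^r$ is identified with the first $r$ coordinates. The algorithm is not told the rank, and its only quantum operation is weak Schur sampling.*

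We give two applications.

**Corollary 1.5 (Schatten norms).** *For $n\ge1$ and $d\ge2$,*
$$
\mathrm{Opt}_n(\|\cdot\|_p)\asymp
\begin{cases}
\min\{d,sL^2\}^{1/p-1/2}\cdot\sqrt D/(sL),&1\le p\le2,\\[2pt]
\min\{1,p/L\}\cdot D^{1/p}/s,&2\le p\le\infty .
\end{cases}
$$

For example, with no bound on the dimension, a small $\ell_2$ error $\epsilon$ costs $\Theta(\epsilon^{-4}/\log^4(1/\epsilon))$ copies. The Keyl–Werner algorithm needs $\Theta(\epsilon^{-4})$.

The second application is *truncated* spectrum estimation, which the Keyl–Werner algorithm solves with $O(k^2/\epsilon^2)$ copies in any dimension [OW16].

**Theorem 1.6 (The top $k$ eigenvalues).** *Let $2\le k\le d$, and let $\epsilon$ be below a small universal constant. The number of copies necessary and sufficient to achieve $\sum_{i\le k}|\widehat\alpha_i-\alpha_i|\le\epsilon$ with probability $0.99$ is*
$$
\Theta\Big(\frac{k^2}{(\epsilon\log k)^4}\Big)\quad\text{if }\epsilon\ge\frac1{\log k},
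\qquad\qquad
\Theta\Big(\frac{k^2}{\epsilon^2}\cdot\frac{\log^2(2\kappa)}{\log^2k}\Big)\quad\text{otherwise},
$$
*where $\kappa=\min\{k,\ d/k,\ 1/(\epsilon\log k)\}$.*

**Comparison to related results.** The $\ell_1$ case of Theorem 1.1, and the case $k=d$ of Theorem 1.6, are the results of [Wan26, BST26]. O'Donnell and Wright [OW16, OW17] bounded the Keyl–Werner error in $\ell_1$, in $\ell_2$, in truncated distances, and row by row. The algorithms of [PTTW25, PSTW26, BST26] adapt classical local moment matching [HJW18]. They begin with a tomographic bucketing step whose cost grows with the dimension, or with a promised rank. Our algorithm omits this step, which lets its guarantee be independent of the dimension.

We use three ideas from this recent work. Bounding variances through derivative operators (Lemma 4.4) is due to [BST26]. So is the observation that a difference of counting functions controls the size of its own support, which we use in Lemma 4.3. Lemma 5.1 is a version of the Haar-random moment encoding of [Wan26], a quantum counterpart of classical moment-matching priors such as those of [WY16]. We prove the forms we need. The new ingredients are the damped test functions, the exponential bound on the errors, and the hard instances that realize every part of $\mathcal E_{n,d}$.

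### 1.3 Open problems

Our estimator searches over all candidate spectra. Can the same guarantee be achieved in polynomial time? It would also be interesting to know which body replaces $\mathcal E_{n,d}$ when measurements must be unentangled.

## 2 Technical overview

### 2.1 Moment matching without bucketing

Measure eigenvalues in units of $1/\sqrt n$. The Keyl–Werner algorithm locates all of them to within $O(1)$. To sharpen this, we estimate the Fourier transform of the eigenvalue counting function at frequencies up to $T\asymp\log D$.

Large eigenvalues would make this estimate too noisy, which is why earlier algorithms project them away. We instead multiply the counting function by a decaying exponential. This suppresses the contribution of large eigenvalues to the variance. It obscures only $O(T^4)$ eigenvalues, and the Keyl–Werner estimate is good enough for those.

Now suppose two spectra have nearly the same low frequencies. An error of size $q/T$ in one eigenvalue creates an interval of that length on which the difference of their counting functions keeps its sign. Smoothing with a kernel that has small tails shows that such intervals are exponentially rare in $q$. This produces the hyperbolic cosine in the definition of $\mathcal E_{n,d}$.

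### 2.2 Hard instances at every scale

Consider an eigenvalue within $O(1/\sqrt n)$ of a highly degenerate eigenvalue of constant total mass. In a random basis, $n$ copies depend on it essentially through a polynomial of logarithmic degree. We may therefore draw eigenvalues from either of two distributions with $m\asymp\log D$ matching moments without being detected.

We construct such pairs in which an $e^{-O(g)}$ fraction of the eigenvalues must move by $g/m$. A general norm is sensitive to all values of $g$ together, so we superpose these constructions, using polynomial windows to keep them from interfering. When $d\gg\sqrt n$, a second construction on a Chebyshev lattice accounts for the many small eigenvalues.

## 3 Preliminaries

### 3.1 Notation

- Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.
- We write $x_+=\max\{x,0\}$ and $\operatorname{sinc}x=(\sin x)/x$.
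- The falling power is $n^{\downarrow j}$, and $h_j$ is the complete homogeneous symmetric polynomial of degree $j$.
- A signed measure $\sigma$ has positive and negative parts $\sigma^\pm$, variation $|\sigma|$, and total variation $\|\sigma\|$.

Symmetric norms are monotone in the absolute values of the coordinates. More generally, $\|v\|\le\|v'\|$ whenever, for every $k$, the sum of the $k$ largest $|v_i|$ is at most the corresponding sum for $v'$. This is Ky Fan dominance [Bha97, Chapter IV].

### 3.2 Weak Schur sampling

The outcome $\lambda$ of weak Schur sampling on $\rho^{\otimes n}$ is distributed as the RSK shape of a word of $n$ independent letters drawn from $\alpha$, for any ordering of the alphabet. Deleting all occurrences of the largest letter removes a horizontal strip from the shape. By Greene's theorem, $\lambda_1+\dots+\lambda_j$ is the length of the longest subword with no strictly decreasing subsequence of length $j+1$. See [Ful97, OW17]. We also use [OW17, Theorem 1.4], which implies
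$$
|\mathbb E\lambda_i-n\alpha_i|\le2\sqrt n\qquad\text{for every }i.\tag{1}
$$

On $\ell$ registers, sum the cyclic permutation operators $(i_1\,\cdots\,i_j)$ over all ordered tuples of $j$ distinct registers. Weak Schur sampling measures these observables for all $j$ simultaneously [BOW19]. On outcome $\mu$, the value is denoted $p_j^\#(\mu)$. It has mean $\ell^{\downarrow j}\operatorname{tr}(\rho^j)$ and vanishes for $j>\ell$. In particular, $p_2^\#(\mu)=\sum_i\mu_i(\mu_i-2i+1)$.

### 3.3 Standard tools

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z^{(j)})_+^2$, where $Z^{(j)}$ is obtained by resampling the $j$-th independent input. We apply it to both $Z$ and $-Z$. The Chernoff bound gives $\Pr[X\ge R]\le2^{-R}$ when $X$ is a sum of independent $[0,1]$-valued variables, or is Poisson, and $R\ge6\,\mathbb EX$. See [BLM13].

The Hermite–Genocchi formula expresses a divided difference as
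$$
f'[x_1,\dots,x_m]=\frac1{(m-1)!}\,\mathbb E_\theta\, f^{(m)}(\theta_1x_1+\dots+\theta_mx_m),\tag{2}
$$
where $\theta$ is uniform on the probability simplex.

## 4 Spectrum estimation without bucketing

### 4.1 The algorithm

Let $\psi(x)=\sqrt{x(x+1)}$ for $x\ge0$, and let $\chi(u)=\sqrt{u^2+1/4}-1/2$ be its inverse. For an integer $T\ge1$, put $b=(200T^2)^2$, and call $T$ *admissible* if $b\le s$. For $0\le t\le T$, define
$$
f_{T,t}(x)=\int_0^{\psi(sx)}e^{-b\chi(u)/s}\sin(tu)\,du,
\qquad
G_T(t;\beta)=\sum_if_{T,t}(\beta_i).
$$
We will see that $f_{T,t}$ extends to an entire function. It is convenient to describe the algorithm on $10n$ copies.

> **The algorithm.**
>
> 1. Perform weak Schur sampling on $n$ copies, obtaining $\lambda$.
> 2. Draw $\ell\sim\mathrm{Poisson}(n)$. Perform weak Schur sampling on $\ell$ fresh copies, obtaining $\mu$. For an entire function $f(x)=\sum_{j\ge1}a_jx^j$, set $\widehat f=\sum_ja_j\,p_j^\#(\mu)/n^j$.
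> 3. Call a sorted probability vector $\beta$ *feasible* if $\|\beta-\lambda/n\|_\infty\le2000/s$ and, for every admissible $T$,
> $$\int_0^T\big(\widehat f_{T,t}-G_T(t;\beta)\big)^2dt\le400e^{22T}.$$
> 4. Output a feasible vector with the fewest nonzero entries.
>
> If $\ell>9n$ or no vector is feasible, output an arbitrary probability vector.

The analysis rests on three lemmas. In the second, $\ell$ is not truncated at $9n$.

**Lemma 4.1 (All rows are accurate).** $\mathbb E\|\lambda/n-\alpha\|_\infty\le4/s$.

**Lemma 4.2 (The Fourier estimates are accurate).** *For admissible $T$ and $0\le t\le T$,*
$$\mathbb E\big(\widehat f_{T,t}-G_T(t;\alpha)\big)^2\le e^{20T}.$$

**Lemma 4.3 (Feasible vectors are close).** *There is a universal constant $C$ with the following property. If $\alpha$ and $\beta$ are feasible for the same data, and each has at most $r$ nonzero entries, then $\beta-\alpha\in C\cdot\mathcal E_{n,r}$.*

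*Proof of Theorem 1.4.* By Markov's inequality and Lemmas 4.1 and 4.2, the true spectrum fails to be feasible with probability at most
$$\frac1{500}+\frac1{400}\sum_{T\ge1}Te^{-2T}.$$
Also $\Pr[\ell>9n]\le2^{-9}$. These sum to less than $0.01$. Outside these events, the output has at most $\operatorname{rank}(\rho)$ nonzero entries, and Lemma 4.3 applies for every $r\ge\operatorname{rank}(\rho)$.

Given only $n\ge10$ copies, run the algorithm with parameter $\lfloor n/10\rfloor$. This changes $sL$ by a constant factor and does not increase $D$, so it only affects $C$. For $n<10$, the output $(1,0,\dots,0)$ suffices. ∎

Taking $r=d$ gives the upper bound in Theorem 1.1.

### 4.2 Proofs of deferred lemmas

*Proof of Lemma 4.1.* We first bound the rows from above. Fix $i$, and order the alphabet so that $1,\dots,i-1$ are its largest letters. Deleting them removes $i-1$ horizontal strips. Hence $\lambda_i$ is stochastically dominated by the length $U_i$ of the longest weakly increasing subsequence of the remaining word.

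Conditioning on the length of that word and applying (1) gives $\mathbb EU_i\le n\alpha_i+2s$. Resampling a position lowers $U_i$ by at most one, and only if that position belongs to a fixed optimal subsequence. So $\operatorname{Var}U_i\le\mathbb EU_i$. Since $\lambda_i\le n/i<s$ for $i>s$,
$$
\sum_i\mathbb E(\lambda_i-n\alpha_i-2s)_+^2\le\sum_{i\le s}\operatorname{Var}U_i\le3n.
$$

For the other direction, use the usual order and delete the letters larger than $i$. This cannot lengthen row $i$. By Greene's theorem, its length is now the least number of further deletions that destroy every subsequence $i,i-1,\dots,1$. A greedy scan shows that a word avoids this subsequence exactly when it splits into consecutive, possibly empty blocks $B_i,\dots,B_1$ with no letter $j$ in $B_j$. So the length of row $i$ is
$$
\min_{B_i,\dots,B_1}\ \sum_{j\le i}\#\{\text{occurrences of $j$ in }B_j\}.\tag{3}
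$$
Erasing letters cannot increase (3). Erase letters independently so that each of the $n$ positions holds each letter $j\le i$ with probability exactly $\alpha_i$, and is otherwise blank. Let $V_i\le\lambda_i$ be the resulting value of (3).

By (1), $\mathbb EV_i\ge n\alpha_i-2s$. Resampling a position raises $V_i$ by at most one, and only if the new letter is the one counted there by a fixed optimal splitting. That has probability $\alpha_i$, so $\operatorname{Var}V_i\le n\alpha_i$. Therefore $\sum_i\mathbb E(n\alpha_i-\lambda_i-2s)_+^2\le n$.

Together, the two bounds give $\mathbb E\|\lambda-n\alpha\|_\infty\le2s+\sqrt{4n}=4s$. ∎

For Lemma 4.2 we need a general variance bound.

**Lemma 4.4.** *Let $f$ be an entire function of exponential type, with real coefficients and $f(0)=0$. Then*
$$
\mathbb E\big(\widehat f-\operatorname{tr}f(\rho)\big)^2\le\sum_{m\ge1}\frac{(m-1)!}{n^m}\sum_{i_1\le\dots\le i_m}\alpha_{i_1}\cdots\alpha_{i_m}\,f'[\alpha_{i_1},\dots,\alpha_{i_m}]^2.\tag{4}
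$$

*Proof.* First let $f=\sum_ja_jx^j$ be a polynomial. Since $\mathbb E\ell^{\downarrow j}=n^j$, the estimator is unbiased. Let $C_j$ be the sum of all $j$-cycles on $j$ registers. The observable for $p_j^\#$ is the sum, over ordered $j$-tuples of distinct registers, of $C_j/(j-1)!$ acting on the tuple.

Fix $1\le m\le j$, and trace the last $j-m$ registers of a $j$-cycle against $\rho$. The result is an $m$-cycle times $\rho^{k_1}\otimes\dots\otimes\rho^{k_m}$, where the $k_a$ count the traced registers between consecutive surviving ones. Each $m$-cycle and each choice of exponents summing to $j-m$ arises from $(j-m)!$ cycles. Hence $C_j/(j-1)!$ becomes
$$
O_{j,m}=\frac{(j-m)!}{(j-1)!}\,C_m\,h_{j-m}(\rho_1,\dots,\rho_m),
$$
where $\rho_a$ denotes $\rho$ acting on register $a$.

Now expand $\widehat f^{\,2}$. There are $\binom jm\binom{j'}m\,m!\,\ell^{\downarrow(j+j'-m)}$ pairs of tuples of lengths $j$ and $j'$ that share exactly $m$ registers. For $m\ge1$, each contributes $\operatorname{tr}(\rho^{\otimes m}O_{j,m}O_{j',m})$. After averaging over $\ell$, the terms with $m=0$ give the square of the mean. Thus
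$$
\operatorname{Var}\widehat f=\sum_{m\ge1}\frac{\operatorname{tr}(\rho^{\otimes m}Y_m^2)}{m!\,n^m},
\qquad
Y_m=\sum_ja_j\,j^{\downarrow m}O_{j,m}=C_m\,f'[\rho_1,\dots,\rho_m].
$$
The last equality holds because the divided difference of $x^{j-1}$ at $m$ points is $h_{j-m}$.

The operator $f'[\rho_1,\dots,\rho_m]$ commutes with $C_m$ and is diagonal in the product eigenbasis. Consider a basis word whose stabilizer in $S_m$ has size $z$. The diagonal entry of $C_m^2$ at this word counts pairs of $m$-cycles whose product lies in the stabilizer, so it is at most $(m-1)!\,z$. The word has $m!/z$ rearrangements. Summing over sorted words proves (4).

For general $f$, apply this to its Taylor polynomials. For each $\ell$, their estimators eventually equal $\widehat f$, so Fatou's lemma applies on the left. Their $m$-th derivatives on $[0,1]$ are uniformly bounded by $B^{m+1}$ for some $B$ depending on $f$. By (2) and $h_m(\alpha)\le1$, dominated convergence applies on the right. ∎

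*Proof of Lemma 4.2.* Write $f=f_{T,t}$ and $f(x)=\varphi(sx)$. Then
$$
\varphi'(z)=e^{-bz/s}\,\big(z+\tfrac12\big)\,\frac{\sin(t\psi(z))}{\psi(z)}.
$$
This is entire, since the last factor is a power series in $\psi(z)^2=(z+\frac12)^2-\frac14$. That identity also gives $|z+\frac12|\le|\psi(z)|+\frac12$ and $|\operatorname{Im}\psi(z)|\le|\operatorname{Im}z|+\frac12$. Consequently,
$$
|\varphi'(z)|\le(1+t/2)\,e^{-b\operatorname{Re}z/s}\,e^{t|\operatorname{Im}\psi(z)|}\le e^{T}e^{-b\operatorname{Re}z/s+T|\operatorname{Im}z|}.
$$
For $m\ge2$, apply Cauchy's estimate on a circle of radius $(m-1)/(2T)$, using $b/s\le1\le T$. We obtain, for all $m\ge1$ and $x\ge0$,
$$
|f^{(m)}(x)|\le s^me^T(6T)^{m-1}e^{-bx}.\tag{5}
$$

Next we average the damping factor over the simplex. Write $\theta_j=\xi_j/S$, where the $\xi_j$ are independent standard exponentials and $S$ is their sum. Then $S$ is independent of $\theta$ and has mean $m$. For $x_j\ge0$, Jensen's inequality in $S$ gives
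$$
\mathbb E\,e^{-b\sum_j\theta_jx_j}\le\mathbb E\,e^{-(b/m)\sum_j\xi_jx_j}=\prod_j\frac1{1+bx_j/m}.
$$
Together with (2) and (5), this bounds the $m$-th term of (4) by
$$
e^{2T}\,\frac{(36T^2)^{m-1}}{(m-1)!}\,h_m(\gamma),\qquad\text{where }\gamma_i=\frac{\alpha_i}{(1+b\alpha_i/m)^2}.
$$
We have $\sum_i\gamma_i\le1$ and $\gamma_i\le m/b$.

If $m\le\sqrt b=200T^2$, then $\sum_i\gamma_i^j\le m^{1-j}$ for every $j\ge1$. Expanding $h_m$ in power sums gives
$$
m!\,h_m(\gamma)\le\sum_{\pi\in S_m}m^{\#\mathrm{cycles}(\pi)-m}=\prod_{j=0}^{m-1}(1+j/m)\le2^{m-1}.
$$
These terms total at most $e^{2T}\sum_{j\ge0}(72T^2)^j/(j!)^2\le e^{(2+2\sqrt{72})T}\le e^{19T}$.

If $m>200T^2$, use $h_m(\gamma)\le1$ and $(36T^2)^j/j!\le2^{-j}$ for $j\ge200T^2$. These terms total at most $e^{2T}$. The whole sum is at most $e^{20T}$. ∎

It remains to prove Lemma 4.3. Put $w(u)=\chi'(u)=u/\sqrt{u^2+1/4}$. On $[0,\infty)$, this function is increasing, concave, and $2$-Lipschitz. It satisfies $w(0)=0$ and $w\le1$, and $w(u)\ge u/2$ for $u\le1$.

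**Lemma 4.5 (A smoothing kernel).** *Let $2\le q\le T/4$ be an integer, and put $\delta=4q/T$. There is an even probability density $K$ whose Fourier transform is supported in $[-T,T]$ and whose tail $Q(z)=K(z)\,1\{|z|>\delta\}$ satisfies $\int Q\le1/2$ and, for every $v\ge0$,*
$$
\int_0^\infty w(u)^2\,|Q(u-v)-Q(u+v)|\,du\lesssim2^{-q}\Big(w(v)^2+\frac{w(v)}T\Big).
$$

*Proof.* Take $K(z)$ proportional to $\operatorname{sinc}(2z/\delta)^{2q}$. This has the required Fourier support. Since $\operatorname{sinc}y\ge1-y^2/6$, the normalizing integral is at least $\delta/(2\sqrt q)$. For $|z|\ge\delta$, it follows that
$$K(z)\le\frac{2\sqrt q}\delta\Big(\frac\delta{2|z|}\Big)^{2q},$$
and $|K'(z)|$ is at most $8q/\delta$ times the same bound. Hence
$$
\int(z/\delta)^2Q(z)\,dz\le4\sqrt q\,4^{-q}\le\tfrac12,
\qquad
\int z^2\,|dQ|(z)\lesssim\delta q^{3/2}4^{-q},
$$
where $|dQ|$ includes the jumps at $\pm\delta$.

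Suppose $v\ge\delta$. Then $w(v)\ge\delta/2$. For $z=u\pm v$ with $|z|>\delta$, we have $w(u)\le w(v)+2|z|\le5w(v)|z|/\delta$. The first estimate gives the claim.

Suppose $v<\delta$. Bound $|Q(u-v)-Q(u+v)|$ by $|dQ|([u-v,u+v])$ and exchange the integrals. A point $z$ with $|z|\ge\delta$ contributes for a set of $u$ of length at most $2v$, on which $w(u)\le4|z|$. The integral is therefore at most $32v\int z^2|dQ|\lesssim2^{-q}w(v)/T$. ∎

*Proof of Lemma 4.3.* In this proof, $D=\min\{r,s\}$. Put $x_i=s\alpha_i$ and $y_i=s\beta_i$. Feasibility gives $|x_i-y_i|\le4000$. Since both vectors sum to $s$, also $\sum_i|x_i-y_i|\lesssim D$. These two bounds prove the lemma when $D$ is bounded, so assume $D$ is large.

Take $T=\lfloor(\log D)/100\rfloor$. Then $b\le D^{1/4}$, so $T$ is admissible, and
$$
\int_0^T\big(G_T(t;\alpha)-G_T(t;\beta)\big)^2dt\lesssim D^{1/4}.\tag{6}
$$

Let $I_i$ be the interval between $\psi(x_i)$ and $\psi(y_i)$, and let $\omega_i=\max_{I_i}w^2$. Concavity of $\psi$ gives $|I_i|\le\psi(4000)$. Also $w(\psi(x))^2\le\min\{1,4x\}$. Therefore
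$$
\sum_i\omega_i\le8D,\qquad|x_i-y_i|=\int_{I_i}w\le\sqrt{\omega_i}\,|I_i|.\tag{7}
$$

For $u>0$, define
$$
F(u)=e^{-b\chi(u)/s}\big(\#\{i:\psi(x_i)>u\}-\#\{i:\psi(y_i)>u\}\big),
$$
and extend $F$ to an odd function. The two sets are initial segments of the indices, so they are nested. Away from endpoints, the difference of their sizes thus has absolute value $\#\{i:u\in I_i\}$, and it has constant sign on each $I_i$.

The difference inside (6) equals $\int_0^\infty F(u)\sin(tu)\,du$. Fix $q$, $\delta$, $K$, and $Q$ as in Lemma 4.5, and put $J=\sum_i\omega_i|I_i|$. Plancherel's theorem and Lemma 4.5 give, respectively,
$$
\|K*F\|_2\lesssim D^{1/8},\qquad\int_0^\infty w^2\,|Q*F|\lesssim2^{-q}(J+D/T).\tag{8}
$$
For the second bound we used $(Q*F)(u)=\int_0^\infty(Q(u-v)-Q(u+v))F(v)\,dv$, together with $|F|\le\sum_i1_{I_i}$ on $(0,\infty)$.

Now let $N(u)$ count the indices $i>b$ with $[u-\delta,u+\delta]\subseteq I_i$, and put $\Gamma=\int_0^\infty Nw^2$. For $i>b$ we have $x_i,y_i\le s/b$, so the damping factor is at least $1/e$ on $I_i$. Whenever $N(u)\ge1$, the function $F$ therefore has constant sign and magnitude at least $N(u)/e$ on $(u-\delta,u+\delta)$. Since $K-Q$ has mass at least $1/2$,
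$$
N(u)\le2e\big(|(K*F)(u)|+|(Q*F)(u)|\big).
$$
Multiply by $w^2$ and integrate over $\{N\ge1\}$. The integral of $w^4$ over this set is at most $\Gamma$. Cauchy–Schwarz and (8) give
$$\Gamma\lesssim\sqrt\Gamma\,D^{1/8}+2^{-q}(J+D/T),$$
and hence $\Gamma\lesssim D^{1/4}+2^{-q}(J+D/T)$.

If $i>b$ and $|I_i|\ge4\delta$, then $N$ counts $i$ throughout the third quarter of $I_i$. There $w^2\ge\omega_i/4$ by concavity, so $i$ contributes at least $\omega_i|I_i|/16$ to $\Gamma$. Also $\sum_{i\le b}\omega_i|I_i|\lesssim D^{1/4}$. Since $D^{1/4}\lesssim2^{-q}D/T$, we conclude that
$$
\sum_{i:\,T|I_i|\ge16q}\omega_i|I_i|\lesssim2^{-q}(J+D/T)\qquad(2\le q\le T/4).\tag{9}
$$

The indices omitted from (9) contribute $O(qD/T)$ to $J$. Taking $q$ to be a large constant therefore gives $J\lesssim D/T$. Substituting back into (9),
$$
\sum_{i:\,T|I_i|\ge16q}\omega_i\lesssim2^{-q}D\qquad(2\le q\le T/4).
$$
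Since $T|I_i|\lesssim T$ and $\sum_i\omega_i\le8D$, there is a universal $c>0$ with $\sum_i\omega_i\cosh(cT|I_i|)\lesssim D$. Finally, for $0<\theta\le1$, the power series of $\cosh$ and (7) give
$$
\cosh(\theta cT|x_i-y_i|)-1\le\theta^2\omega_i\cosh(cT|I_i|).
$$
Choose $\theta$ small enough that the right-hand sides sum to at most $D$. As $T\asymp\log(2D)$ and $\|\beta-\alpha\|_1\le2$, the lemma follows. ∎

## 5 A matching lower bound

We use the following form of Le Cam's method. Suppose two priors on states give average $n$-copy states at trace distance at most $0.01$. Suppose the spectrum lies in a set $\mathcal S_0$ with probability at least $0.99$ under the first prior, and in a set $\mathcal S_1$ with probability at least $0.1$ under the second. If these sets are at distance $\Delta$ in some seminorm, then no algorithm achieves error $\Delta/3$ in that seminorm with probability $0.99$. Indeed, its output would lie within $\Delta/3$ of $\mathcal S_0$ with probability at least $0.98$ under the first prior, and at most $0.901$ under the second.

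For example, the diagonal states with spectra $(\frac34,\frac14)$ and $(\frac34+\frac cs,\frac14-\frac cs)$ have $\chi^2$-divergence $16c^2/(3n)$. Taking $c$ small gives
$$
\mathrm{Opt}_n(\|\cdot\|)\gtrsim\|1_1\|/s.\tag{10}
$$
The same example forces error $\Omega(1/s)$ for $\alpha_1$ alone.

Define $H\in\mathbb R^d$ by $H_i=\log(2D/i)/(sL)$ for $i\le D$, and $H_i=0$ otherwise. In the next two propositions, the norm is symmetric and $D$ exceeds a large universal constant.

**Proposition 5.A (The large errors).** $\mathrm{Opt}_n(\|\cdot\|)\gtrsim\|H\|$.

**Proposition 5.B (The small errors).** *Suppose $d>10s$, and let $v\in\mathbb R^d$ satisfy*
$$\|v\|_1\le1,\qquad\|v\|_2^2\le\frac2{sL^2},\qquad\|v\|_\infty\le\frac2{sL}.$$
*Then $\mathrm{Opt}_n(\|\cdot\|)\gtrsim\|v\|$.*

*Proof of the lower bound in Theorem 1.1.* Let $v\in\mathcal E_{n,d}$ be sorted and nonnegative. Then
$$
v_i\le\frac{\operatorname{arccosh}(1+D/i)}{sL}.\tag{11}
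$$
In particular, $v_1\lesssim1/s$ and so $\|v\|_1\lesssim D/s$. If $D$ is bounded, (10) finishes the proof.

Otherwise, (11) gives $v_i\lesssim H_i$ for $i\le D$, so Proposition 5.A covers these coordinates. If $d\le10s$, the remaining coordinates form $O(1)$ blocks of length at most $\lfloor D\rfloor$, each dominated by the first block. If $d>10s$, they satisfy the hypotheses of Proposition 5.B, by (11) and $\cosh y-1\ge y^2/2$. The triangle inequality completes the proof. ∎

### 5.1 Hiding eigenvalues with matching moments

Let $M\ge3$, $M+N+1\le d$, and $s\ge2$. Put $x_0=1/(4M)$. For $y\in[0,\infty)^N$ with $\sum_iy_i\le3/4$, define
$$
\rho(y)=\operatorname{diag}\Big(\tfrac34-\sum_iy_i,\ \underbrace{x_0,\dots,x_0}_{M},\ y_1,\dots,y_N,\ 0,\dots,0\Big).
$$
For other $y$, let $\rho(y)$ be any fixed state. A random $y$ defines a prior, namely the distribution of $U\rho(y)U^\dagger$ for Haar-random $U$.

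**Lemma 5.1 (Moment encoding, after [Wan26]).** *Let $y_i^0,y_i^1$, for $i\le N$, be independent nonnegative random variables within $1/(6s)$ of $x_0$. Suppose that $y_i^0$ and $y_i^1$ have the same first $m$ moments for each $i$, and that*
$$\Pr\Big[\sum_i\max\{y_i^0,y_i^1\}>\tfrac13\Big]\le\gamma.$$
*Then the average $n$-copy states of the two priors are at trace distance at most $N(2^{-m}+\gamma)$.*

*Proof.* Replace $y_i^0$ by $y_i^1$ one index at a time. At step $i$, condition on the other coordinates. Except with probability $\gamma$, they sum to at most $1/3$. Assume that they do. Since $y_i\le1/6$, the displayed formula for $\rho(y)$ applies.

Let $\tau$ be the state $\rho(y)$ with $y_i=x_0$. Its first eigenvector $|0\rangle$ has eigenvalue $a\ge1/3$, and it has eigenvalue $x_0$ on a subspace $V$ of dimension $M+1$. For a unit vector $v\in V$, put $X_v=|v\rangle\langle v|-|0\rangle\langle0|$. Then $\tau+zX_v$ has the spectrum of $\rho(y)$ with $y_i=x_0+z$. Averaging over $U^{\otimes n}$ is a channel, so it suffices to compare the two averages over $z$ of
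$$
\mathbb E_v(\tau+zX_v)^{\otimes n}=\sum_{j=0}^nz^jA_j,
\qquad
A_j=\sum_{|S|=j}\mathbb E_v\,X_v^{\otimes S}\otimes\tau^{\otimes S^c}.
$$
Here $v$ is uniform on the unit sphere of $V$.

Invert $\tau$ on its support. Cauchy–Schwarz gives $\|A_j\|_1^2\le\operatorname{tr}(A_j(\tau^{-1})^{\otimes n}A_j)$. In this trace, pairs of different sets $S$ contribute zero because $\operatorname{tr}X_v=0$. For independent $v$ and $v'$, we have $\mathbb E|\langle v|v'\rangle|^{2j}=\binom{M+j}j^{-1}\le j!/M^j$. Hence
$$
\|A_j\|_1^2\le\binom nj\,\mathbb E\Big(4M|\langle v|v'\rangle|^2+\frac1a\Big)^j\le\frac{n^j}{j!}\cdot8^jj!=(8n)^j.
$$
The terms with $j\le m$ agree under the two distributions of $z$. The others contribute at most $\sum_{j>m}(\sqrt8/6)^j\le2^{-m}$ to the trace distance. Summing over the $N$ steps proves the lemma. ∎

In every application below, we take $m=\lceil3\log_2D\rceil$.

### 5.2 The large errors

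We begin with a measure that has an atom at zero, a gap to its left, and little mass to its right.

**Lemma 5.2 (An isolated atom).** *There is a universal $A\ge1$ such that, for $1\le g\le m/2$, some signed measure $\sigma$ on $[-1,1]$ annihilates all polynomials of degree at most $m$ and satisfies:*

1. $|\sigma-\delta_0|\big((-g/m,1]\big)\le1/10$;
2. $|\sigma|\big(\{|x|\ge r\}\big)\le e^{Ag-mr^2}$ *for every $r\ge0$.*

*Proof.* Let $q=\lceil10^4g\rceil$, and take the nodes $t_j=-(1+j/q)g/m$ for $0\le j<q$. Let $\ell_j$ be their Lagrange basis polynomials. The measure $\nu=\delta_0-\sum_j\ell_j(0)\delta_{t_j}$ annihilates polynomials of degree less than $q$, and
$$
\|\nu\|\le1+\sum_{j=0}^{q-1}\frac{(2q)^{q-1}}{j!\,(q-1-j)!}=1+\frac{(4q)^{q-1}}{(q-1)!}\le e^{4q}.
$$

Let $P$ have degree at most $3m$, with $|P|\le1$ on $[-1,1]$. Bernstein's growth inequality gives
$$|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^{3m}\le e^{3m|z|}\qquad(z\in\mathbb C).$$
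By Cauchy's estimate, the $j$-th coefficient of $P$ is at most $(3em/j)^j$ in absolute value. Since $\nu$ is supported in $[-2g/m,0]$,
$$
\Big|\int P\,d\nu\Big|\le e^{4q}\sum_{j\ge q}\Big(\frac{6eg}j\Big)^j\le\frac1{10}.
$$
By the Hahn–Banach and Riesz theorems, some signed measure $\eta$ on $[-1,1]$ with $\|\eta\|\le1/10$ agrees with $\nu$ on all polynomials of degree at most $3m$. Take $\sigma=(1-x^2)^m(\nu-\eta)$. Both properties follow from $0\le(1-x^2)^m\le e^{-mx^2}$. ∎

*Proof of Proposition 5.A.* For a large constant $B$, put
$$
g_j=4^j,\qquad c_j=B\sqrt{g_j/m},\qquad w_j=e^{-(A+1)g_j}.
$$
Let $N=M=\lfloor D/3\rfloor$. Let $J$ be the largest index with $c_J\le1$ and $w_J\ge N^{-1/2}$. Then $g_J\le m/2$ and $g_J\asymp L$.

For $0\le j\le J$, let $\sigma_j$ be the measure of Lemma 5.2 with parameter $g_j$, translated by $c_j$. The sum $\sigma=\sum_jw_j\sigma_j$ is supported in $[-1,2]$ and annihilates polynomials of degree at most $m$. Its total variation is at most $\sum_je^{-g_j}\le1$.

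Consider $U_j=(c_j-g_j/m,\ c_j+g_j/m)$. This interval lies to the right of zero. Its distance from every other center $c_i$ is at least $(B/2-1)\sqrt{g_j/m}$. By property 2, the terms with $i\ne j$ have total variation at most $e^{-(B/2-1)^2g_j}$ on $U_j$. This is at most $w_j/10$ once $B$ is large. Property 1 now gives
$$
\sigma^+(\{c_j\})\ge\tfrac45w_j,\qquad\sigma^-(U_j)\le\tfrac15w_j.
$$

The measures $\sigma^+$ and $\sigma^-$ have equal mass. Add the same atom at $-1$ to each, obtaining probability measures $\mu_1$ and $\mu_0$ with $m$ matching moments. For prior $\iota\in\{0,1\}$, draw independent $\xi_i\sim\mu_\iota$ and put $y_i=x_0+\xi_i/(12s)$. These values are nonnegative, and $N(x_0+1/(6s))<1/3$. Lemma 5.1 applies with $\gamma=0$ and gives trace distance at most $D^{-2}$.

By Chebyshev's inequality, the following hold for all $j$ except with probability $O((J+1)/\sqrt N)$:

- Under prior $1$, at least $3Nw_j/4$ of the $\xi_i$ equal $c_j$.
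- Under prior $0$, at most $Nw_j/4$ of the $\xi_i$ lie in $U_j$.

None of the other eigenvalues of $\rho(y)$ lies in $x_0+U_j/(12s)$. Take one spectrum of each kind, and sort their coordinatewise distances as $\Delta_1\ge\Delta_2\ge\cdots$. Then
$$
\Delta_i\ge\frac{g_j}{12sm}\qquad\text{whenever }i\le Nw_j/2.
$$

For $i\le Nw_0/2$, choose the largest $j\le J$ for which this applies. If $j=J$, then $g_j\gtrsim L$. Otherwise $4(A+1)g_j>\log(N/(2i))$. Since $g_j\ge1$, both cases give $g_j\gtrsim\log(2D/i)$.

Thus $\Delta_i\gtrsim H_i$ on the first $\Omega(D)$ coordinates. The vector $H$ splits into $O(1)$ blocks of that length, each dominated by the first. So $\|\Delta\|\gtrsim\|H\|$, and Le Cam's method applies. ∎

### 5.3 The small errors

*Proof of Proposition 5.B.* Here $D=s$. Put $M=\lceil2s\rceil$ and $u=x_0/m^2\asymp1/(sL^2)$. We may assume that $v$ is nonnegative and nonzero. We first simplify it in three steps, losing only a constant factor in its norm.

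1. While two nonzero entries are smaller than $u$, replace them by their sum and a zero. By convexity, this cannot decrease the norm. At most $1/u+1$ nonzero entries remain, and their squares sum to $O(u)$.
2. Round each nonzero entry up to an odd multiple of $u$. Then cap it at the largest odd multiple not exceeding $mu$. Since the entries are $O(mu)$, the cap loses only a constant factor. The squares still sum to $O(u)$.
3. Sort the nonzero entries and keep those in positions $1,B+1,2B+1,\dots$, for a large constant integer $B$. The norm falls by a factor of at most $B$.

The result is a vector $v'=(a_1u,\dots,a_Nu)$, padded with zeros, where each $a_i$ is odd and lies in $[1,m]$. It satisfies
$$
\|v'\|\gtrsim\|v\|,\qquad N\le\min\{d/B+1,\ s^2\},\qquad u\sum_ia_i^2\le x_0+O(1/B).\tag{12}
$$
In particular, $M+N+1\le d$.

Now put
$$p(t)=x_0\sin^2\Big(\frac{\pi t}{4m}\Big),\qquad h(t)=\operatorname{sinc}(t/4)^4.$$
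For $0\le l\le m$, the function $h(t-a_i)\,p(t)^l$ has Fourier support in $[-1-\frac\pi2,\,1+\frac\pi2]$, which lies inside $(-\pi,\pi)$. By Poisson summation, its sum over the even integers and its sum over the odd integers both equal half its integral. For $l=0$, this common value is $4\pi/3$.

Let $y_i^0=p(j)$, where the even integer $j$ is drawn with probability $\frac3{4\pi}h(j-a_i)$. Define $y_i^1$ in the same way using the odd integers. These variables lie in $[0,x_0]$ and have $m$ matching moments.

Since $p(j)\le uj^2$, their means are $O(ua_i^2)$. By (12), for large $B$ and $s$, the sum $\sum_i\max\{y_i^0,y_i^1\}$ has mean at most $1/18$. The Chernoff bound lets us take $\gamma=2^{-1/(3x_0)}\le2^{-s}$. Lemma 5.1 gives trace distance at most $s^2(s^{-3}+2^{-s})\le0.01$.

Under prior $0$, except with probability $\gamma$, every eigenvalue lies in
$$
\mathcal A=\{p(0),p(2),\dots,p(2m)\}\cup[\tfrac14,1].
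$$
This includes the fixed eigenvalues $0=p(0)$ and $x_0=p(2m)$. For odd $a\le m$, the distance from $p(a)$ to $\mathcal A$ is
$$
p(a)-p(a-1)=x_0\sin\frac{\pi(2a-1)}{4m}\,\sin\frac\pi{4m}\ge\frac{au}4.
$$

Under prior $1$, let $Z_i$ indicate the event $y_i^1=p(a_i)$, so that $\mathbb EZ_i\ge3/(4\pi)>1/5$. Except with probability $\gamma$, the spectrum is at distance at least $\frac14\|(Z_iv'_i)_i\|$ from every vector with entries in $\mathcal A$. The random norm $\|(Z_iv'_i)_i\|$ is at most $\|v'\|$, and by convexity its mean is at least $\|v'\|/5$. It is therefore at least $\|v'\|/10$ with probability at least $1/9$. Since $1/9-\gamma\ge0.1$, Le Cam's method completes the proof. ∎

## 6 Applications

### 6.1 The error of the Keyl–Werner algorithm

*Proof of Proposition 1.2.* By Lemma 4.1, with probability $0.99$ the error has $\ell_\infty$ norm $O(1/s)$. Its $\ell_1$ norm is at most $2$, and hence is $O(D/s)$ on this event. Ky Fan dominance gives the upper bound.

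For the lower bound, put $r=\lfloor D\rfloor$. If $r=1$, use (10). Otherwise, let $\rho$ be maximally mixed on $r$ dimensions, and put $z_i=\lambda_i-n/r$ for $i\le r$. The formula for $p_2^\#$ gives
$$
\sum_iz_i^2+\sum_i(r+1-2i)z_i=nr-\frac nr+\big(p_2^\#(\lambda)-\mathbb Ep_2^\#(\lambda)\big).
$$
Distinct swaps are uncorrelated in this state, so $\operatorname{Var}p_2^\#(\lambda)\le2n^2$. By Cantelli's inequality, the right side is at least $nr/4$ with probability at least $1/3$. The left side is at most $\|z\|_1(\|z\|_\infty+r)$, which is $O(s\|z\|_1)$ with probability $0.99$.

Hence $\|z\|_1\gtrsim rs$ with probability at least $0.3$. Since $z$ has at most $r$ nonzero entries, Ky Fan dominance gives $\|z/n\|\gtrsim\|1_r\|/s$. ∎

*Proof of Corollary 1.3.* Here $D=d$. By (11), every $v\in\mathcal E_{n,d}$ satisfies $\|v\|\lesssim\|H\|$. Conversely, $\sum_{i\le d}\sqrt{2d/i}\le3d$ and $\|H\|_1\lesssim d/s\le1$, so a constant multiple of $H$ lies in $\mathcal E_{n,d}$. This proves the formula.

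For fixed $0<\delta<1$ and $k=\lfloor d^{1-\delta}\rfloor$, we have coordinatewise
$$
\delta\cdot1_k\le sH\le1_k+(\delta+o(1))\cdot1_d.
$$
The first inequality shows that the stated condition is sufficient. The second, with $\delta$ small, shows that it is necessary. ∎

### 6.2 Schatten norms

*Proof of Corollary 1.5.* Let $v\in\mathcal E_{n,d}$. For $2\le p<\infty$, the inequality $|y|^p\le6p^p(\cosh y-1)$ gives $\|v\|_p\lesssim pD^{1/p}/(sL)$. For $p\ge\max\{2,L\}$, including $p=\infty$, monotonicity in $p$ then gives $\|v\|_p\lesssim1/s$. These bounds are attained, up to constants, by a small constant multiple of
$$\frac{\log(2D/k)}{sL}\cdot1_k,\qquad k=\max\{1,\lceil De^{-p}\rceil\}.$$

For $1\le p\le2$, combine $\|v\|_1\le1$ and $\|v\|_2\le\sqrt{2D}/(sL)$ with
$$
\|v\|_p\le\min\big\{d^{1/p-1/2}\|v\|_2,\ \ \|v\|_1^{2/p-1}\|v\|_2^{2-2/p}\big\}.
$$
The resulting bound is attained, up to constants, by a small constant multiple of
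$$\frac{\sqrt{D/k}}{sL}\cdot1_k,\qquad k=\min\{d,\lceil sL^2\rceil\}.$$
Now apply Theorem 1.1. ∎

### 6.3 Truncated spectrum estimation

*Proof of Theorem 1.6.* We show that the optimal error for the top $k$ eigenvalues has order
$$
R(n,d,k)=\min\Big\{1,\ \frac{k\,\operatorname{arccosh}(1+D/k)}{sL}\Big\}.
$$
By Jensen's inequality, any $k$ coordinates of a vector in $\mathcal E_{n,d}$ have absolute sum at most $R(n,d,k)$. So Theorem 1.4 gives the upper bound.

For the lower bound, let $B$ be a large constant. If $k\le B$, use the example behind (10). If $k\ge D/B$, restrict to states on a fixed $k$-dimensional subspace. Theorem 1.1 for $\ell_1$ gives error $\Omega(R(n,k,k))$, which suffices because $\min\{k,s\}\asymp D$.

It remains to treat $B<k<D/B$. Put $N=M=\lfloor D/3\rfloor$ and $g=\log(N/k)/A$, so that $1\le g\le m/2$. Take $\sigma$ from Lemma 5.2, and note that $\|(k/N)\sigma\|\le1$. Complete $(k/N)\sigma^+$ and $(k/N)\sigma^-$ to probability measures $\mu_1$ and $\mu_0$ by adding an atom at $-1$. Draw the $\xi_i$ independently from either measure, and put $y_i=x_0+(1+\xi_i)/(12s)$. Lemma 5.1 applies as in Proposition 5.A.

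With probability $0.99$ under $\mu_1$, at least $3k/4$ of the $\xi_i$ equal $0$. With probability $0.99$ under $\mu_0$, at most $k/4$ of them exceed $-g/m$. The two spectra then differ by at least $g/(12sm)$ at every index $i$ with $k/4+1<i\le3k/4$. Le Cam's method gives error $\Omega(kg/(sm))=\Omega(R(n,d,k))$.

Finally, we solve for $n$. Put $y=s/k$. Then $R(n,d,k)\asymp\min\{1,\Phi(y)/\log k\}$, where
$$
\Phi(y)=
\begin{cases}
y^{-1/2},&y\le1,\\
y^{-1}\log\big(2\min\{y,k,d/k\}\big),&y>1.
\end{cases}
$$
For $y>1$, this follows from $L=\log(2D/k)+\log k$. For $y\le1$, we have $L\asymp\log k$ unless $s\le\sqrt k$, in which case both sides are of constant order.

Since $\Phi(ty)\lesssim t^{-1/2}\Phi(y)$ for $t\ge1$, constant factors in the error change the required $n$ only by constant factors. The solution of $\Phi(y)\asymp\epsilon\log k$ is $y\asymp(\epsilon\log k)^{-2}$ when $\epsilon\log k\ge1$, and $y\asymp\log(2\kappa)/(\epsilon\log k)$ otherwise. Substituting into $n=k^2y^2$ proves the theorem. ∎
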